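# Worst-case comparison of smoothing functions for absolute value equations associated with second-order cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the convolution smoothing functions of Nguyen, Saheya, Chang and Chen by the worst-case iteration count of their smoothing Newton algorithm for $Ax+B|x|=b$ over products of arbitrarily many second-order cones. We assume $\sigma_{\max}(B)\le1$ and $\sigma_{\min}(A)\ge1+\gamma$, bound $b$ and the initial residual, fix the tolerance and the parameters of the algorithm, and let $\gamma\to0$. The count is $\Omega(\gamma^{-1})$ for every even, bounded, piecewise continuous kernel with finite first moment, and the square-root function attains this order. Up to logarithmic factors, the count is $\gamma^{-3/2}$ for the Epanechnikov kernel and $\gamma^{-2}$ for the uniform kernel. The logistic function, which came last in the published experiments, has the optimal order $\gamma^{-1}$ for the componentwise absolute value. On general cones its count is $O(\gamma^{-3/2})$, and its exact order remains open.

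**Keywords:** Second-order cone; Absolute value equations; Smoothing Newton algorithm; Iteration complexity

## 1. Introduction

Nguyen, Saheya, Chang and Chen [14] construct six smoothing functions for the absolute value equation associated with second-order cones (SOCAVE) and test them in a smoothing Newton algorithm. Their convergence theorems are the same for all six. Their experiments put the logistic function last and find little difference among the other five. This leaves two questions. (i) How few iterations can the algorithm guarantee with the best kernel? (ii) Does the kernel affect the order of this guarantee? We answer both in terms of the singular value gap on which the convergence theory rests.

The equation under study is

$$Ax+B|x|=b,\qquad A,B\in\mathbb R^{n\times n},\quad b\in\mathbb R^n. \tag{1}$$

With the componentwise absolute value, it is the standard absolute value equation (AVE) [10,16]. In the SOCAVE [9], the absolute value is associated with a product $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r}$ of second-order cones. The AVE is the case in which every $n_i=1$. We normalize the hypothesis $\sigma_{\min}(A)>\sigma_{\max}(B)$ of [14] as

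$$\sigma_{\max}(B)\le1,\qquad \sigma_{\min}(A)\ge1+\gamma,\qquad 0<\gamma\le\tfrac12. \tag{2}$$

Convolution smoothing for complementarity problems was developed by Chen and Mangasarian [4]. The algorithm of [14] comes from [11] and follows the scheme of Qi, Sun and Zhou [15]. These three papers prove global and fast local convergence, without iteration bounds. Such bounds are known for other methods based on the square-root function; see Hotta, Inaba and Yoshise [8] and Burke and Xu [3]. Recently, Dai, Diao, Liu and Zhang [6] matched the short-step interior-point bound with a path-following method based on that function. On the negative side, Murty [12] and Chen and Xia [5] give exponential examples for pivoting rules. We know of no earlier result that separates the kernels by their worst-case iteration counts.

Fix the tolerance and the parameters of the algorithm. Let $N_\phi(\gamma)$ be the largest iteration count with the smoothing function $\phi$, over all SOCAVEs satisfying (2) for which $\|b\|$ and the initial residual are at most a given constant. Let $N^{\rm ave}_\phi(\gamma)$ be the same quantity for AVEs. Definition 3.1 gives the details. Table 1 collects our bounds for the functions of [14]; there $\tilde\Theta$ hides powers of $\ln(1/\gamma)$.

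**Table 1.** Worst-case iteration counts as $\gamma\to0$.

| Function | $N^{\rm ave}_\phi(\gamma)$ | $N_\phi(\gamma)$ |
|---|---|---|
| $\phi_3$ (square root) | $\Theta(\gamma^{-1})$ | $\Theta(\gamma^{-1})$ |
| $\phi_1$ (logistic) | $\Theta(\gamma^{-1})$ | $\Omega(\gamma^{-1})$ and $O(\gamma^{-3/2})$ |
| $\phi_6$ (Gaussian) | $\tilde\Theta(\gamma^{-1})$ | $\Omega(\gamma^{-1})$ and $O(\gamma^{-3/2})$ |
| $\phi_5$ (Epanechnikov) | $\tilde\Theta(\gamma^{-3/2})$ | $\tilde\Theta(\gamma^{-3/2})$ |
| $\phi_2$ (uniform) | $\tilde\Theta(\gamma^{-2})$ | $\tilde\Theta(\gamma^{-2})$ |

No kernel in the sense of Definition 2.1 improves on $\gamma^{-1}$, even with a different monotone line search. The Huber function $\phi_4$ behaves like $\phi_2$ in a variant with a constant smoothing parameter and unrestricted $b$ (Remark 4.1). The lower bounds use specially chosen starting points and a number of cones that grows as $\gamma\to0$.

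The upper bounds adapt the self-concordance argument that Bach [1] used for the logistic loss. The general lower bound uses repeated folding, an idea familiar from [12,17]. The separation of the kernels comes from a tree of switches that keeps one coordinate oscillating near the end of the kernel's support. Its energy identities are those of lossless networks [7], and we fix its data during the run, in the manner of a resisting oracle [13].

We end this section with the facts about cones that we need. A block $x=(x_1,x_2)\in\mathbb R\times\mathbb R^{n_i-1}$ has spectral values and vectors

$$\lambda_j=x_1+(-1)^j\|x_2\|,\qquad u^{(j)}=\tfrac12\big(1,(-1)^jx_2/\|x_2\|\big),\qquad j=1,2,$$

where any unit vector replaces $x_2/\|x_2\|$ if $x_2=0$. A scalar function $\psi$ induces the blockwise map $\Psi(x)=\psi(\lambda_1)u^{(1)}+\psi(\lambda_2)u^{(2)}$, which is $\psi$ itself on a block of dimension one. The choice $\psi=|\cdot|$ gives $|x|$.

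Any two vectors of one block lie in a copy of $\mathbb R\times\mathbb R^2$, after enlarging the block if necessary. The identification

$$(s_1,s_2,s_3)\longleftrightarrow\begin{bmatrix}s_1+s_2&s_3\\ s_3&s_1-s_2\end{bmatrix}$$

turns $\Psi$ into the usual matrix function, and the Frobenius norm is $\sqrt2$ times the Euclidean norm. In an eigenbasis of $S$, the Daleckii–Krein formulas [2, Chapter V] read

$$(\Psi'(S)U)_{ij}=\psi[\lambda_i,\lambda_j]U_{ij},\qquad (\Psi''(S)[U,U])_{ij}=2\sum_l\psi[\lambda_i,\lambda_l,\lambda_j]U_{il}U_{lj}. \tag{3}$$

Brackets denote divided differences. We use the first formula for $\psi\in C^1$ and the second for smooth $\psi$.

## 2. Smoothing functions and their linearization error

**Definition 2.1.** A *kernel* is an even, bounded, piecewise continuous probability density $d$ with finite first moment. Its smoothing function is

$$\phi(\mu,t)=\mu\psi(t/\mu),\qquad \psi(s)=\int|s-u|\,d(u)\,du.$$

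The kernel has *edge order* $p\ge1$ if it vanishes outside an interval $[-\bar s,\bar s]$ and $d(\bar s-t)/t^{p-1}$ lies between two positive constants for all small $t>0$.

Thus $|\psi'|\le1$, $\psi''=2d$ almost everywhere, and $|s|\le\psi(s)\le|s|+\psi(0)$. In the numbering of [14], the kernels are

$$d_1=\frac{e^{-s}}{(1+e^{-s})^2},\quad d_2=\mathbf 1_{[-1/2,1/2]},\quad d_3=\frac2{(s^2+4)^{3/2}},\quad d_5=\tfrac34(1-s^2)_+,\quad d_6=\frac{e^{-s^2/2}}{\sqrt{2\pi}}.$$

The kernels $d_2$ and $d_5$ have edge orders $1$ and $2$, and $d_3$ gives $\psi(s)=\sqrt{s^2+4}$. The remaining function is the shifted convolution $\phi_4(\mu,t)=\phi_2(2\mu,t)-\mu/2$.

By (3), $\|\Psi'(s)\|\le1$. We define the linearization error and a local norm by

$$W(s,u)=\Psi(s+u)-\Psi(s)-\Psi'(s)u,\qquad \|u\|_s^2=(1+\gamma)\|u\|^2-\|\Psi'(s)u\|^2.$$

The next two lemmas bound Newton directions and linearization errors in this norm.

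**Lemma 2.1.** *Suppose that (2) holds and $(A+B\Psi'(s))v=f$. Then $\|v\|\le\|f\|/\gamma$ and $\|v\|_s^2\le2\|f\|^2/\gamma$.*

**Proof.** Put $D=\Psi'(s)$. From (2) we get $\gamma\|v\|+(\|v\|-\|Dv\|)\le\|f\|$, which gives the first bound. It also gives

$$\|v\|_s^2=\gamma\|v\|^2+(\|v\|-\|Dv\|)(\|v\|+\|Dv\|)\le2\|v\|\|f\|.\qquad\square$$

**Lemma 2.2.** *Let $h\ge1$, and suppose that one of the following holds.*

(a) *Every $n_i=1$, and $\psi''\le h(1+\gamma-\psi'^2)$ almost everywhere.*

(b) *$\psi''\le h\sqrt{\gamma(1+\gamma-\psi'^2)}$ almost everywhere.*

(c) *$\psi(s)=\sqrt{s^2+4}$.*

*Then $\|W(s,u)\|\le3h\|u\|_s^2$ whenever $6h\|u\|\le1$.*

**Proof.** The right-hand sides in (a) and (b) are concave in $\psi'$, so mollification preserves these conditions. By (3), the conclusion passes to the limit. Hence we may assume that $\psi$ is smooth. We first show that

$$\|\Psi''(s)[u,u]\|\le3h\|u\|_s^2. \tag{4}$$

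It suffices to treat one block, and case (a) is immediate. In the other cases, put $\omega_{ij}=(1+\gamma-\psi[\lambda_i,\lambda_j]^2)^{1/2}\ge\sqrt\gamma$. We claim that

$$0\le\psi[\lambda_i,\lambda_l,\lambda_j]\le h\,\omega_{il}\omega_{lj}. \tag{5}$$

In case (b), this is clear if $i=l=j$. Otherwise one of the two factors is $\omega_{12}$, and Jensen's inequality gives

$$\psi[\lambda_i,\lambda_l,\lambda_j]\le\int_0^1\psi''(\lambda_1+t(\lambda_2-\lambda_1))\,dt\le h\sqrt\gamma\,\omega_{12}.$$

In case (c), write $\lambda_i=2\sinh t_i$ and $c_{ij}=\operatorname{sech}\frac{t_i+t_j}2$. Then $\psi[\lambda_i,\lambda_j]=\tanh\frac{t_i+t_j}2$, so $c_{ij}\le\omega_{ij}$. Moreover, $\psi[\lambda_i,\lambda_l,\lambda_j]=\frac14c_{il}c_{lj}c_{ij}$. This proves (5).

Let $V_{ij}=\omega_{ij}|U_{ij}|$. By (3) and (5),

$$\|\Psi''(S)[U,U]\|_F\le2h\|V^2\|_F\le2h\|V\|_F^2=4h\|u\|_s^2,$$

and (4) follows.

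Finally, let $\eta(t)=\|u\|_{s+tu}^2$. By (4), $|\eta'|\le6h\|u\|\eta\le\eta$. Therefore

$$\|W(s,u)\|\le3h\,\eta(0)\int_0^1(1-t)e^t\,dt\le3h\|u\|_s^2.\qquad\square$$

**Proposition 2.1.** *Lemma 2.2 applies with the following values of $h$.*

(a) *On all cones: $h=1$ for $d_3$; $h=O(\gamma^{-1})$ for every kernel; and $h=O(\gamma^{-1/2})$ for every Lipschitz kernel, in particular for $d_1,d_5,d_6$.*

(b) *For the AVE: $h=1$ for $d_1$; $h=1+\sqrt{2\ln(1/\gamma)}$ for $d_6$; and $h=O(\gamma^{-1/p})$ for every kernel of edge order $p$.*

**Proof.** Let $T(s)=\int_{|s|}^\infty d$. Then $1-\psi'^2=4T(1-T)\ge2T$.

(a) The first claim is Lemma 2.2(c), and the second holds because $\psi''$ is bounded. If $d$ is $L$-Lipschitz, then $T\ge d^2/(2L)$, so $\psi''\le2\sqrt{L(1-\psi'^2)}$.

(b) For $d_1$ we have $\psi''=(1-\psi'^2)/2$. For $d_6$, the Mills ratio bound $T\ge d/(1+|s|)$ gives $\psi''\le(1+|s|)(1-\psi'^2)$, while $\psi''\le\gamma$ when $|s|\ge\sqrt{2\ln(1/\gamma)}$. For edge order $p$, there is a constant $C$ with

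$$\psi''\le C(1-\psi'^2)^{1-1/p}\le C\gamma^{-1/p}(1+\gamma-\psi'^2).\qquad\square$$

## 3. Smoothing Newton method

For $z=(\mu,x)$ with $\mu>0$, put

$$G(z)=Ax+\mu B\Psi(x/\mu)-b,\qquad H(z)=(\mu,G(z)).$$

We fix $\delta,\sigma\in(0,1)$, $\beta>1$ and $\mu_0\ge1/\beta$. The last inequality ensures the initialization condition of [14] for every starting point. We also fix $R>\mu_0$ and a tolerance $\varepsilon\in(0,R)$.

**Algorithm 3.1** ([14, Algorithm 3.1], with tolerance $\varepsilon$).

**Step 0** Take $z^0=(\mu_0,x^0)$ and $k=0$.

**Step 1** Stop if $\|H(z^k)\|\le\varepsilon$. Otherwise put $\tau_k=\min\{1,\|H(z^k)\|\}$.

**Step 2** Solve $H(z^k)+H'(z^k)\Delta z^k=(\tau_k^2/\beta,0)$.

**Step 3** Take as $\alpha_k$ the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ with

$$\|H(z^k+\alpha\Delta z^k)\|\le[1-\sigma(1-1/\beta)\alpha]\,\|H(z^k)\|. \tag{6}$$

**Step 4** Put $z^{k+1}=z^k+\alpha_k\Delta z^k$, increase $k$, and return to Step 1.

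**Definition 3.1.** A problem $(\mathcal K,A,B,b,x^0)$ is *admissible* if (2) holds, $\|b\|\le R$ and $\|H(z^0)\|\le R$. The supremum of the iteration counts over admissible problems of all dimensions is $N_\phi(\gamma)$. The supremum over admissible AVEs is $N_\phi^{\rm ave}(\gamma)$.

From now on, $c$ and $C$ denote positive constants that depend only on the kernel and on $\delta,\sigma,\beta,\mu_0,R,\varepsilon$. We write $X\asymp Y$ for $cY\le X\le CY$, and put $\underline\mu=\min\{1,\varepsilon\}^2/\beta$.

Homogeneity lets us eliminate the derivative with respect to $\mu$, whose norm can grow with the dimension.

**Lemma 3.1.** *At a nonterminal iterate $z=(\mu,x)$, put*

$$s=x/\mu,\qquad\theta=\tau^2/(\beta\mu),\qquad v=\Delta x-\Delta\mu\,s,\qquad\mu(\alpha)=(1-\alpha+\alpha\theta)\mu.$$

*For $\alpha\in[0,1]$, the following hold.*

(a) *$\underline\mu/\mu_0\le\theta\le1$ and $\underline\mu\le\mu(\alpha)\le\mu_0$.*

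(b) *$z+\alpha\Delta z=\mu(\alpha)\big(1,s+\alpha v/\mu(\alpha)\big)$ and $(A+B\Psi'(s))v=-\theta G(z)+(1-\theta)b$.*

(c) *$H(z+\alpha\Delta z)=(1-\alpha)H(z)+\big(\alpha\tau^2/\beta,\ \mu(\alpha)BW(s,\alpha v/\mu(\alpha))\big)$.*

**Proof.** Step 2 gives $\Delta\mu=(\theta-1)\mu$, so $\mu+\alpha\Delta\mu=\mu(\alpha)$ is a convex combination of $\mu$ and $\tau^2/\beta$. Since $\tau_k$ is nonincreasing, induction gives $\tau_k^2/\beta\le\mu_k\le\mu_0$. This proves (a).

The first identity in (b) follows from the definition of $v$. The derivative of $G=\mu(As+B\Psi(s))-b$ along $\Delta z$ is $(\theta-1)(G+b)+(A+B\Psi'(s))v$. By Step 2 it equals $-G$, which proves the second identity. Substituting (b) into the definition of $H$ gives (c). □

**Theorem 3.1.** *On an admissible problem to which Lemma 2.2 applies with constant $h$, Algorithm 3.1 stops within*

$$1+\frac{6R^2\ln(R/\varepsilon)}{\delta\sigma(1-\sigma)(1-1/\beta)^2\,\varepsilon\underline\mu}\cdot\frac h\gamma$$

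*iterations.*

**Proof.** Let

$$\hat\alpha=(1-\sigma)(1-1/\beta)\frac{\varepsilon\gamma\underline\mu}{6hR^2}<1,$$

and take $\alpha\le\hat\alpha$. The vector $-\theta G+(1-\theta)b$ has norm at most $R$. By Lemma 2.1, $u=\alpha v/\mu(\alpha)$ therefore satisfies $6h\|u\|\le1$. Since $\tau^2\le\|H(z)\|$, Lemmas 2.1, 2.2 and 3.1(c) give

$$\|H(z+\alpha\Delta z)\|\le[1-(1-1/\beta)\alpha]\,\|H(z)\|+\frac{6hR^2}{\gamma\underline\mu}\alpha^2.$$

As $\|H(z)\|>\varepsilon$, this implies (6). Hence $\alpha_k\ge\delta\hat\alpha$, and each iteration multiplies $\|H\|$ by at most $\exp(-\sigma(1-1/\beta)\delta\hat\alpha)$. □

Together with Proposition 2.1, this proves all upper bounds in Table 1.

## 4. Lower bounds

We now construct two families of AVEs. Vector inequalities are componentwise. A *model* consists of a map and a starting point,

$$F(s)=As+B\Psi(s)-\bar b,\qquad s^0\in\mathbb R^n,$$

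such that $B$ is diagonal with entries in $\{0,1\}$, $\sigma_{\min}(A)\ge1+2\gamma$, and

$$F(s^0)\ge0,\qquad\|F(s^0)\|=f_0:=\sqrt{R^2/\mu_0^2-1}.$$

The vector $\bar b$ is unrestricted. Every component of $F$ is convex.

**Lemma 4.1.** *For every model there is an admissible AVE on which Algorithm 3.1 acts as follows, starting from the state $(\mu_0,s^0)$. At a state $(\mu,s)$ we have $H=\mu(1,F(s))$, apart from zero entries. The trial step $\alpha$ leads to $(\mu(\alpha),s+t\Delta s)$, where*

$$\Delta s=-F'(s)^{-1}F(s),\qquad t=\frac{\alpha\theta\mu}{\mu(\alpha)}\in\Big[\frac{\underline\mu}{\mu_0}\alpha,\ \alpha\Big].$$

*Moreover,*

$$F(s+t\Delta s)=(1-t)F(s)+w,\qquad w=BW(s,t\Delta s)\ge0, \tag{7}$$

*and all iterates, including the terminal one, satisfy*

$$F(s^k)\ge0,\qquad\|F(s^k)\|\le E:=R/\underline\mu,\qquad\|H(z^k)\|\ge\Big(1-\sum_{j<k}\alpha_j\Big)R. \tag{8}$$

**Proof.** Let $\hat s$ solve $3\hat s+\psi(\hat s)=0$. It is nonzero because $\psi(0)>0$. Append $n'$ coordinates and use the data

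$$\tilde A=\begin{bmatrix}A&-\bar b\mathbf 1^T/(n'\hat s)\\0&3I\end{bmatrix},\qquad\tilde B=\begin{bmatrix}B&0\\0&I\end{bmatrix},\qquad b=0,\qquad x^0=\mu_0(s^0,\hat s\mathbf 1).$$

The off-diagonal block has norm $\|\bar b\|/(|\hat s|\sqrt{n'})$, so (2) holds for large $n'$. Also $\|H(z^0)\|=R$.

The appended equations have zero residual. By Lemma 3.1(b), the appended entries of $x/\mu$ therefore remain $\hat s$, and the other entries move as stated. Convexity gives (7). Finally, $\mu_k\ge\underline\mu$, and Lemma 3.1(c) gives $H(z^{k+1})\ge(1-\alpha_k)H(z^k)\ge0$. These facts imply (8). □

The first family works for every kernel.

**Problem 4.1.** Choose a bounded interval $\mathcal I$ of positive length on which $d$ is bounded below by a positive constant. Let $\nu=1+2\gamma$ and $E'=E+\psi(0)$. For an integer $m\ge1$, let $L_m$ be a constant, independent of $m$ and $\gamma$, with $\mathcal I\subset[-L_m,L_m]$. Put $L_i=2(\nu L_{i+1}+E')$ for $1\le i<m$. In the variables $s_0,\dots,s_{m+1}$, define

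$$\begin{aligned}
F_0&=\psi(s_0)-\nu(s_0+\sqrt\gamma\,s_1)-\bar b_0,\\
F_i&=\psi(s_i)-\nu s_{i+1}-L_i/2\qquad(1\le i\le m),\\
F_{m+1}&=\nu(\sqrt\gamma\,s_0-s_1)-\bar b_{m+1}.
\end{aligned}$$

Take $s_1^0=-L_1$, and take $s_0^0$ so large that $\psi'(s_0^0)\ge1-\gamma$. Determine the other entries of $s^0$, and $\bar b_0,\bar b_{m+1}$, from $F(s^0)=(f_0,0,\dots,0)$. The rows of $A$ are orthogonal and have length at least $\nu$, so this is a model.

**Theorem 4.1.** *For every kernel, $N^{\rm ave}_\phi(\gamma)\ge c/\gamma$ for all small $\gamma$. This remains true if Step 3 is replaced by any rule that chooses $\alpha_k\in(0,1]$ without increasing $\|H\|$.*

**Proof.** Lemmas 3.1 and 4.1 use no other property of Step 3. Consider a terminating run on Problem 4.1. By (8),

$$\sum_kt_k\ge(\underline\mu/\mu_0)(1-\varepsilon/R)=:2T_0,\qquad T_0\le\tfrac12.$$

Join the iterates by segments, assign the duration $t_k$ to segment $k$, and cut the path at time $T_0$. Let $K$ be the number of remaining segments, the last possibly shortened. By (7), (8) and convexity, $0\le F_i\le E$ along the whole path.

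Since $F_{m+1}$ remains zero, the Newton equations give

$$\Delta s_1=\sqrt\gamma\,\Delta s_0,\qquad\big(\nu(1+\gamma)-\psi'(s_0)\big)\Delta s_0=F_0\ge f_0/2.$$

Thus $s_0$ increases and the coefficient of $\Delta s_0$ stays below $6\gamma$. Consequently, $s_1$ increases by at least $T_0f_0/(12\sqrt\gamma)$. Since $L_1\le C(2\nu)^m$, we can choose $m$ with $2^m\asymp\gamma^{-1/2}$ so that this increase is at least $2L_1$. Then $s_1$ crosses $[-L_1,L_1]$.

Along the path we have

$$\big|\nu s_{i+1}-|s_i|+L_i/2\big|\le E'.$$

For $i<m$, it follows that $s_{i+1}\ge L_{i+1}$ when $|s_i|=L_i$, and that $s_{i+1}\le-L_{i+1}$ when $s_i=0$. Each crossing of $[-L_i,L_i]$ by $s_i$ therefore contains two crossings of $[-L_{i+1},L_{i+1}]$ by $s_{i+1}$. Hence $s_m$ crosses $\mathcal I$ at least $2^{m-1}$ times.

Let $l_k$ be the length of the part of $\mathcal I$ that $s_m$ traverses on segment $k$. Then $\sum l_k\ge c2^m$. Taylor's formula gives $w_m^k\ge c\,l_k^2$, while summing (7) gives $\sum w_m^k\le E+T_0E$. By the Cauchy–Schwarz inequality,

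$$c\,4^m\le\Big(\sum l_k\Big)^2\le K\sum l_k^2\le CK.\qquad\square$$

For the second family, let the kernel have edge order $p$. Put $\xi=s+\bar s$ and $g(\xi)=s+\psi(s)$. The function $g$ is nonnegative, convex and $C^1$, and

$$g(\xi)=0\ \ (\xi\le0),\qquad g'(\xi)\asymp\xi^p,\quad g''(\xi)\asymp\xi^{p-1}\ \ (\xi>0\text{ small}). \tag{9}$$

If $A$ is close to $I$ and $B=I$, a coordinate moves freely while $\xi\le0$ and is nearly blocked once $\xi$ is slightly positive. We use such coordinates as switches.

**Problem 4.2.** Put

$$m=\lceil(1+1/p)\log_2(1/\gamma)\rceil,\qquad\zeta=\frac1{8m},\qquad\kappa=1-2\zeta,\qquad\chi=\frac{4\gamma}\zeta,\qquad\Gamma=Jm,$$

where $J\ge1$ is a constant chosen below. The constants $c,C$ will not depend on $J$.

Take the complete binary tree with $2^m$ leaves, and give the leaves alternating signs from left to right. A *node* is an internal vertex. Each node carries two coordinates $y',y''$ of a vector $y$, and $\mathcal T$ is the set of these coordinates. There are two further coordinates, $y_0$ and $y_*$.

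Every vertex has an input $u$ and an output $o$, both linear forms in $y$. The input of the root is $-y_0$. A leaf has output $\pm\zeta u/2$, according to its sign. At a node, with subscripts $1$ and $2$ for its left and right children, set

$$\begin{gathered}
u_1=\kappa y',\qquad u_2=\kappa(u-y'),\\
a_1=o_1+\zeta(u-y'),\qquad a_2=o_2-\zeta y',\qquad o=\kappa(a_2+y'').
\end{gathered}$$

Define a matrix $M$ by giving the entries of $\rho=My$:

$$\rho'=y'-u,\qquad\rho''=y''-a_1+a_2,\qquad\rho_0=y_0,\qquad\rho_*=\Gamma^2y_*-\Gamma o_{\rm root}.$$

Take $A=I+\chi M$ and $B=I$, and write the model map as

$$F=F^0+\chi M(\xi-\xi^0)+g(\xi)-g(\xi^0). \tag{10}$$

Here $F^0_0=F^0_*=f_0/\sqrt2$ and $F^0_{\mathcal T}=0$. The point $\xi^0$ is chosen in the proof of Theorem 4.2.

We need two lemmas about $M$. The first shows that (10) is a model.

**Lemma 4.2.** *The following hold for every $y$.*

(a) *For every subtree with input $u$ and output $o$, summation over its coordinates gives*

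$$2\sum y_i\rho_i\ge\zeta\sum y_i^2+(1+\zeta)^2o^2-u^2.$$

(b) *$2y^TMy\ge\zeta\|y\|^2$. In particular, $\sigma_{\min}(A)\ge1+2\gamma$.*

(c) *If $y_0=0$, then $\|\rho_{\mathcal T}\|\le Cm^2\|y_{\mathcal T}\|$ and $|o_{\rm root}|\le Cm\|y_{\mathcal T}\|$.*

**Proof.** (a) The claim holds at a leaf. At a node, put

$$X=y'^2+(u-y')^2,\qquad Y=(a_2+y'')^2+(a_1-y'')^2,\qquad Z=a_1^2+a_2^2.$$

Then $2y'\rho'=X-u^2$ and $2y''\rho''=Y-Z$. The Cauchy–Schwarz inequality gives $Z\le(1+\zeta)(o_1^2+o_2^2+\zeta X)$, so

$$(1+\zeta)^2(o_1^2+o_2^2)\ge(1+\zeta)Z-2\zeta X.$$

Apply the claim to both children, whose inputs satisfy $u_1^2+u_2^2=\kappa^2X$. After subtracting their terms $\zeta\sum y_i^2$, the left-hand side is at least

$$(1-\kappa^2-2\zeta)X+Y+\zeta Z-u^2\ge\zeta(X+Y+Z)+(1-\zeta)Y-u^2.$$

The induction is completed by the inequalities $y'^2\le X$, $y''^2\le Y+Z$, $o^2\le\kappa^2Y$ and $(1+\zeta)^2\kappa^2\le1-\zeta$.

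(b) Apply (a) to the whole tree, and add $2y_0\rho_0=2y_0^2$ and $2y_*\rho_*\ge\Gamma^2y_*^2-o_{\rm root}^2$.

(c) The norm of the vector of inputs grows by at most $2\|y_{\mathcal T}\|$ from one level to the level below. The same holds for outputs from one level to the level above. Thus the inputs, outputs and entries of $\rho$ on each level have norm at most $Cm\|y_{\mathcal T}\|$. Sum over the levels. □

The second lemma says that a free node connects its parent to its left child, and a blocked node connects its parent to its right child. Given a leaf, call a node on the path from the root to that leaf a *left turn* or a *right turn*, according to the child that follows it.

**Lemma 4.3.** *Fix a leaf. Let $(M+Q)y=-F$, where $Q=\operatorname{diag}(q_i)\ge0$, $q_0=0$, $F_0\asymp1$ and $\|F_{\mathcal T}\|\le m^{-5}$. Suppose that $q_i=F_i=0$ at the left turns and throughout their right subtrees, and that $q_i\ge cm^8$ at the right turns. Then, for large $m$:*

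(a) *$y_i\ge c/m$ at the left turns, $y_i=0$ in their right subtrees, and $y_i>0$ at the right turns;*

(b) *$o_{\rm root}$ has the sign of the leaf, and $|o_{\rm root}|\asymp1/m$.*

**Proof.** The input of the root is $F_0$. At a left turn $\rho'=0$, so its right subtree has input zero. All entries of $\rho$ in that subtree vanish, and Lemma 4.2(a) gives $y=0$ there.

For the other claims we compare $y$ with an explicit vector $\bar y$ that has the same root input. Put

$$u^{[l]}=\kappa^lF_0,\qquad o^{[l]}=\pm\tfrac12\zeta\kappa^{2m-l}F_0,$$

with the sign of the leaf. Note that $\kappa^{2m}\ge\frac12$ and $|o^{[l+1]}|\le\zeta u^{[l]}/2$. At a left turn of depth $l$, set

$$(\bar y',\bar y'')=(u^{[l]},\ \zeta u^{[l]}+o^{[l+1]}),$$

and set $\bar y=0$ elsewhere in $\mathcal T$.

Substitution shows that the vertex of depth $l$ on the path has input $u^{[l]}$ and output $o^{[l]}$, and that all other inputs and outputs vanish. Moreover, $(M\bar y)_{\mathcal T}=-\bar z$, where

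$$(\bar z',\bar z'')=(u^{[l]},\ \zeta u^{[l]}-o^{[l+1]})$$

at a right turn of depth $l$, and $\bar z=0$ elsewhere. The nonzero entries of $\bar y_{\mathcal T}$ and $\bar z$ lie in $[c/m,C]$.

Now restrict all vectors and matrices to $\mathcal T$. Define $\hat y_i=\bar z_i/q_i$ at the right turns and $\hat y_i=0$ elsewhere, so that $\|\hat y\|\le Cm^{-7}$. Since $Q\bar y=0$, the difference $e=y-\bar y-\hat y$ satisfies

$$(M+Q)e=-F-M\hat y.$$

By Lemma 4.2(c), the right-hand side has norm at most $Cm^{-5}$. Lemma 4.2(b) gives $\|e\|\le Cm^{-4}$, and the equation then gives $\|Qe\|\le Cm^{-2}$. Therefore

$$\|y-\bar y\|\le Cm^{-4},\qquad\|Qy-\bar z\|\le Cm^{-2},\qquad|o_{\rm root}-o^{[0]}|\le Cm^{-3}.$$

All three errors are $o(1/m)$, which proves the lemma. □

**Theorem 4.2.** *If the kernel has edge order $p\ge1$, then for all sufficiently small $\gamma$,*

$$\frac{\gamma^{-1-1/p}}{(\ln(1/\gamma))^{40(p+1)}}\le N^{\rm ave}_\phi(\gamma)\le C\gamma^{-1-1/p}.$$

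**Proof.** The upper bound follows from Theorem 3.1 and Proposition 2.1. For the lower bound we use Problem 4.2, first taking $J$ large and then $\gamma$ small. Put

$$\ell=(\chi m^8)^{1/p},\qquad\bar\alpha=\ell^{p+1},\qquad\Lambda=m^{10(p+1)},\qquad K=\lfloor\Lambda^{-3}/\bar\alpha\rfloor.$$

For small $\gamma$, the integer $K$ exceeds the asserted lower bound and is less than $2^m$. We choose $\xi^0$ so that the first $K$ step sizes are at most $\bar\alpha$. By (8), the algorithm then cannot stop during these iterations.

*Step 1. An auxiliary run.* Set $\xi_0^0=0$ and $\xi_*^0=3\ell$. Initially all nodes are *dormant*. This means that $g$ is replaced by zero on their coordinates in (10), so the run does not depend on their starting values. Formulas (7), (8) and Lemma 3.1 remain valid for this modified map.

We keep a current leaf, initially the leftmost one. At the start of iteration $k$, we test whether

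$$(\text{sign of the current leaf})\cdot(\xi_*^k-3\ell)\ge0. \tag{11}$$

If so, we *activate* the deepest left turn. For both of its coordinates we choose $\xi_i^0$ so that $\xi_i^k=0$, and we restore the term $g(\xi_i)$ in (10). This changes neither $F$ nor $F'$ at the current point. After the step, the next leaf to the right becomes current. Thus, at the start of each iteration, the dormant nodes are exactly the left turns and the nodes of their right subtrees.

We prove by induction that the following statements hold at the start of iteration $k\le K$.

(i) $\alpha_j\le\bar\alpha$ and $\|w^j\|\le\Lambda\alpha_j$ for $j<k$.

(ii) $\xi_i\ge\ell$ at the right turns.

(iii) $|\xi_*-3\ell|\le2\ell$, and $|\xi_*-3\ell|\le\ell$ if (11) holds.

They hold for $k=0$. Assume them for some $k<K$.

*Step 2. The direction.* By (i), $\sum_{j<k}\alpha_j\le\Lambda^{-3}$. Hence (7) and (8) give

$$\|H\|>\varepsilon,\qquad F_0\asymp F_*\asymp1,\qquad\|F_{\mathcal T}\|\le\Lambda^{-2},$$

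and $F_i=0$ on the dormant coordinates.

With $y=\chi\Delta s$, the Newton equation is $(M+Q)y=-F$. Here $q_i=0$ on the dormant coordinates and $q_i=g'(\xi_i)/\chi$ otherwise. The coordinate $\xi_0$ only decreases, so $q_0=w_0=0$. By (ii) and (9), Lemma 4.3 applies.

By (iii), $q_*\asymp m^8$, which exceeds $\Gamma^2$ for small $\gamma$. The last Newton equation is

$$(\Gamma^2+q_*)y_*=\Gamma o_{\rm root}-F_*.$$

For large $J$, it follows that $\Delta s_*$ has the sign of the current leaf and

$$|\Delta s_*|\asymp J\ell^{-p}. \tag{12}$$

*Step 3. Long steps are rejected.* Take the inner product of Lemma 3.1(c) with $H$. All terms are nonnegative, so an accepted step satisfies

$$\|H\|^2\ge(1-\alpha)\|H\|^2+\underline\mu^2F_*w_*.$$

Thus $w_*\le C\alpha$.

On the other hand, $g''\ge c\ell^{p-1}$ within distance $\ell/2$ of $\xi_*$. By convexity, a displacement of any length $L$ has linearization error at least $c\ell^{p-1}L\min\{L,\ell\}$. Since $t\asymp\alpha$, (12) gives

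$$w_*\ge cJ\alpha\min\{J\alpha/\bar\alpha,\,1\}\qquad(0<\alpha\le1).$$

Comparing the two bounds, we obtain for large $J$

$$\alpha_k\le C\bar\alpha/J^2\le\bar\alpha,\qquad|\xi_*^{k+1}-\xi_*^k|\le C\ell/J\le\ell. \tag{13}$$

*Step 4. Short steps are accepted.* Let $\alpha\le\bar\alpha$. Lemma 4.2(b) and the Newton equation give $\|y\|\le Cm$ and $\sum q_iy_i^2\le Cm$. Since $\bar\alpha=\ell\chi m^8$, every coordinate moves by at most $C\ell m^9$.

By (9) and the boundedness of $g''$, for every $\xi$ and almost every $\tilde\xi$,

$$g''(\tilde\xi)\le C\big(g'(\xi)^{1/p}+|\tilde\xi-\xi|\big)^{p-1}\le C\big(\ell^{p-1}+g'(\xi)/\ell+|\tilde\xi-\xi|^{p-1}\big),$$

where a zeroth power means $1$. Along the trial step, the second derivative in coordinate $i$ is therefore at most $C(\chi/\ell)(m^{9p-1}+q_i)$. Consequently,

$$\|w\|\le\frac{C\alpha^2}{\chi\ell}\sum_i(m^{9p-1}+q_i)y_i^2\le Cm^{9p+9}\alpha\le\Lambda\alpha. \tag{14}$$

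If also $\alpha\le\bar\alpha/J^2$, then (9) and (12) give $w_*\le CJ^2\alpha^2/\bar\alpha$. Using $\|F_{\mathcal T}\|\le\Lambda^{-2}$, we get

$$2F^Tw+\|w\|^2\le\big(CJ^2\alpha/\bar\alpha+2\Lambda^{-1}+\Lambda^2\bar\alpha\big)\alpha.$$

The last two terms in parentheses tend to zero with $\gamma$. By Lemma 3.1(c),

$$\|H(z+\alpha\Delta z)\|^2\le[1-(1-1/\beta)\alpha]^2\|H(z)\|^2+\mu_0^2\big(2F^Tw+\|w\|^2\big).$$

Since $\sigma<1$ and $\|H(z)\|>\varepsilon$, inequality (6) holds for every $\alpha\le c\bar\alpha/J^2$. After decreasing $c$ by the factor $\delta$, we conclude that

$$\alpha_k\ge c\bar\alpha/J^2. \tag{15}$$

*Step 5. Completion of the induction.* Statement (i) follows from (13) and (14).

The coordinates of the existing right turns increase, by Lemma 4.3(a). If a node is activated, the same lemma and (15) show that its coordinates move from zero to at least

$$\frac{c\bar\alpha}{J^2m\chi}=\frac{c\,m^7}{J^2}\,\ell\ge\ell.$$

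This node is the only new right turn, so (ii) is preserved.

If (11) fails, $\xi_*$ moves toward $3\ell$ and overshoots by at most $\ell$. If (11) holds, $\xi_*$ moves away from $3\ell$ by at most $\ell$, and the sign of the leaf is then reversed. In both cases (iii) is preserved.

*Step 6. The auxiliary run is an actual run.* For the nodes still dormant after $K$ steps, choose $\xi_i^0$ so that $\xi_i^K=0$. Now (10) is completely specified.

By Lemma 4.3(a), a dormant coordinate never decreases. It is therefore nonpositive at every iterate up to its activation, and $g=g'=0$ there. In particular, $g(\xi_i^0)=0$ on $\mathcal T$. Hence (10) and the auxiliary map have the same values and Jacobians at all iterates, and every accepted step still satisfies (6).

At a rejected trial point, restoring the omitted terms adds nonnegative numbers to a nonnegative residual. That trial is therefore still rejected. By induction, Algorithm 3.1 reproduces all $K$ steps on the problem supplied by Lemma 4.1. □

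Since $N_\phi\ge N_\phi^{\rm ave}$, Theorems 4.1 and 4.2 give all lower bounds in Table 1. They persist if each cone is required to have a prescribed dimension. It suffices to place the variables on the axes of the cones and to give every other coordinate the equation $3x_j=0$ and the starting value zero.

**Remark 4.1.** Suppose that $\beta\mu_0=1$ and $\varepsilon\ge1$, and drop the bound on $b$ from Definition 3.1. Then $\theta=1$ and $\mu=\mu_0$ until the algorithm stops. The vector $b$ disappears from the right-hand side in Lemma 3.1(b), so Theorem 3.1 still holds. Lemma 4.1 holds with $b=\mu_0\bar b$ and no appended coordinates. Thus Table 1 is unchanged, and Problems 4.1 and 4.2 have dimensions $O(\ln(1/\gamma))$ and $O(\gamma^{-1-1/p})$. In this variant the shift in $\phi_4$ can be absorbed into $b$, so both counts for $\phi_4$ are $\tilde\Theta(\gamma^{-2})$.

To summarize, under Definition 3.1 the square-root function is optimal among all kernels, up to a constant factor, and the logistic function is optimal for the AVE. Their order $\gamma^{-1}$ matches that of the fixed-point iteration $x\leftarrow A^{-1}(b-B|x|)$, whose contraction factor is at most $1/(1+\gamma)$. A kernel of edge order $p$ costs an additional factor $\gamma^{-1/p}$ for the AVE, up to logarithms. These are asymptotic worst-case statements with a large, unoptimized logarithmic factor, so they do not conflict with the experiments on random problems in [14]. We have not determined the exponents of $\phi_1$ and $\phi_6$ on general cones, which lie in $[1,3/2]$, nor the counts for a single cone.
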